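# Universal On-line Q-Learning on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller that learns on-line must find the optimal policy and use it along the same trajectory. Cybenko, Gray and Moizumi showed that Q-learning can do both in a finite discounted Markov decision process with an ergodic policy, and asked what can be done on a continuum of states. We give one strategy for all processes with costs in $[0,1]$ on a countably generated state space. No continuity, density, mixing or reset is assumed. With probability 1, the observed cost-to-go exceeds the optimal one on average by at most $\eta/(1-\gamma)$, where $\gamma$ is the discount factor and $\eta$ is the mass that escapes from the state frequencies. With finitely many actions, Doeblin's condition gives $\eta=0$. Whenever $\eta=0$, the control is asymptotically optimal and, for finitely many actions, Watkins' update on a slowly refined table learns the optimal Q-values. We also prove two converses. With infinitely many actions, the bound cannot be improved for any action-independent transition law. With two actions, the weaker condition that characterizes learnable contextual bandits is insufficient for control.

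## 1 Introduction

Learning to predict and learning to act are understood at different levels of generality. For prediction there are *universally consistent* methods, which learn any measurable target. For control along a single trajectory, guarantees usually require a finite state space or a smooth model. The extra difficulty is that a controller produces its own data. Optimal performance forces its experiments to become rare, yet the value of an action may depend on states that only those experiments reach.

Cybenko, Gray and Moizumi [3] resolved this conflict for finite processes in which some stationary policy has all states in one recurrent class. Their strategy alternates between an *auxiliary process*, which acts at random and supplies samples for Q-learning, and the estimated optimal policy. It learns the optimal policy, and it is asymptotically optimal on average at the states having positive stationary occupancy under that policy. They left open how to organize a continuum of states so as to operate optimally. Three lines of work bear on that question.

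- Finite Processes – Singh, Jaakkola, Littman and Szepesvári [12] gave exploration rules that are greedy in the limit and still allow convergence. Regret bounds are now known for optimistic Q-learning [6] and for classical on-line Q-learning [11].

- Structured Infinite Processes – Kara, Saldi and Yüksel [7] proved that Q-learning with a fixed quantizer is nearly optimal for weakly continuous models under ergodic exploration. Related estimators appear in [10, 14]. These results concern the learned values and policy, not the cost paid while learning. On-line guarantees have used further structure, such as Lipschitz values [9], a known system equation with observed noise [4], or a countable list of candidate environments [8].

- Universal Learning – Hanneke [5] introduced minimal conditions on a sequence of inputs under which every measurable target can be learned. Blanchard, Hanneke and Jaillet [2] settled the corresponding problem for contextual bandits, where actions do not move the state. Hanneke's Condition 1 is necessary and sufficient for countably infinite action sets, and his weaker Condition 2 for finite ones.

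| | States | Requirement | Actions move the state | Optimal while learning |
|---|---|---|---|---|
| [3] | Finite | An ergodic policy | Yes | Yes |
| [7] | Borel | Weak continuity, ergodic exploration | Yes | No |
| [4] | Borel | Known equation, observed noise | Yes | Yes |
| [2] | Borel | Condition 1 or 2 | No | Yes |
| Here | Countably generated | Condition 1 | Yes | Yes |

Table 1: Settings for asymptotic guarantees

We extend the theorem of [3] to measurable models. Our bounds hold for every process and are expressed through an *escaping mass* $\eta$, which vanishes almost surely exactly when Condition 1 holds. They carry the countable-action theorem of [2] over to controlled dynamics. We also show that the finite-action theorem of [2] does not carry over.

Section 2 sets up the problem and gives conditions on the model that force $\eta=0$. Section 3 extends Watkins' convergence theorem. Section 4 contains the main theorem, Section 5 the converses, and Section 6 a discussion.

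## 2 Markov Decision Processes

The state space $X$ has a $\sigma$-field generated by a sequence of sets. Finite sets, $\mathbf R^d$ and all separable metric spaces qualify. The first $m$ generators determine a partition $\mathcal P_m$ with at most $2^m$ cells. A function is *tabular* if it is constant on the cells of some $\mathcal P_m$. Under any probability measure, a bounded measurable function is an $L^1$ limit of tabular functions with the same bounds. Likewise, a measurable map into a countable set agrees with a tabular map outside a set of arbitrarily small measure.

The action set $A$ is either finite, with $D\ge2$ elements, or countably infinite. Action $a_t$ in state $x_t$ produces a cost $k_t\in[0,1]$ and a state $x_{t+1}$. Their joint law given the past is a measurable function of $(x_t,a_t)$. Write $k(x,a)$ for the mean cost and $p(x,a,\cdot)$ for the transition law. Fix $0<\gamma<1$ and put $H=1/(1-\gamma)$. By contraction, the equations
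$$Q^*(x,a)=k(x,a)+\gamma\int V^*(y)\,p(x,a,dy),\qquad V^*(x)=\inf_aQ^*(x,a)$$
have a unique measurable solution with values in $[0,H]$, and $V^*$ is the optimal cost-to-go. The cost-to-go of a stationary policy $\pi$ is $V^\pi$.

Let $\mathcal F_t$ contain $x_t$ and everything that happened before time $t$, but not the random choices made at time $t$. Statements about trajectories hold with probability 1. We often use the following consequence of martingale convergence and Kronecker's lemma, and call it the *martingale law*. If $Z_t$ are martingale differences, $u_t>0$ is predictable and nondecreasing, and $\sum E[Z_t^2/u_t^2]<\infty$, then $\sum_{t\le T}Z_t=o(u_T)$ on the event $u_T\to\infty$.

The observed cost-to-go is $v_t=\sum_{j\ge0}\gamma^jk_{t+j}$. Let $N_T(B)$ count the visits to a measurable set $B$ before time $T$. The control is *asymptotically optimal on average for $B$* if
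$$\frac1{N_T(B)}\sum_{t<T}1_B(x_t)\,(v_t-V^*(x_t))\to0 .$$
For a single state, this is the definition in [3]. We write
$$\mathrm{Av}(Z_t)=\limsup_{T\to\infty}\frac1T\sum_{t<T}Z_t,\qquad \Lambda=\mathrm{Av}(v_t-V^*(x_t)),$$
and call $\Lambda$ the *loss*.

Define the *gap* $\Delta_t=Q^*(x_t,a_t)-V^*(x_t)\in[0,H]$ and the noise $\xi_t=k_t+\gamma V^*(x_{t+1})-Q^*(x_t,a_t)$. Then $|\xi_t|\le H$, the noise has mean zero given $\mathcal F_t$ and the choices at time $t$, and
$$k_t+\gamma V^*(x_{t+1})-V^*(x_t)=\Delta_t+\xi_t. \tag{1}$$

**Lemma 1** – On the event $N_T(B)\to\infty$,
$$\sum_{t<T}1_B(x_t)(v_t-V^*(x_t))=\sum_{j\ge0}\gamma^j\sum_{t<T}1_B(x_t)\Delta_{t+j}+o(N_T(B)).$$
In particular, $\Lambda=H\,\mathrm{Av}(\Delta_t)$. If $\Lambda=0$, the control is asymptotically optimal on average for each $B$ with $\liminf N_T(B)/T>0$.

**Proof** – Telescoping (1) gives $v_t-V^*(x_t)=\sum_j\gamma^j(\Delta_{t+j}+\xi_{t+j})$. For fixed $j$, apply the martingale law to $1_B(x_t)\xi_{t+j}$, with filtration $(\mathcal F_{t+j})_t$ and $u_t=1+N_{t+1}(B)$. The noise terms with $j\ge J$ contribute at most $\gamma^JH^2N_T(B)$, so letting $J\to\infty$ proves the identity. The double sum is nonnegative and increasing in $B$. For $B=X$ it equals $H\sum_{t<T}\Delta_t+O(1)$. This gives the remaining claims. ∎

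On an infinite space, a trajectory may keep entering regions about which nothing has been learned. Call a sequence of measurable sets *vanishing* if it decreases to the empty set. Put $d(B)=\limsup N_T(B)/T$. The *escaping mass* is the random variable
$$\eta=\operatorname*{ess\,sup}_{(B_n)\text{ vanishing}}\ \lim_{n\to\infty}d(B_n)\in[0,1].$$
It refers to the strategy in use, as does the probability measure $\psi=\sum_{t\ge0}2^{-t-1}P(x_t\in\cdot)$. Hanneke's Condition 1 says that $\eta=0$ almost surely.

**Lemma 2** – Some vanishing sequence attains $\eta$. Moreover, if $0\le f_n\le H$ and $\sum_n\int f_n\,d\psi<\infty$, then
$$\limsup_{n\to\infty}\mathrm{Av}(f_n(x_t))\le H\eta .$$

**Proof** – The essential supremum is a supremum over countably many sequences $(B^j_n)_n$. Choose $m(j,n)$ increasing in $n$ with $\psi(B^j_{m(j,n)})\le2^{-j-n}$. The sets $\bigcup_jB^j_{m(j,n)}$ decrease to a $\psi$-null set, which is almost surely never visited. Removing it gives a vanishing sequence that attains $\eta$.

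For the second claim, $f_n\to0$ almost everywhere for $\psi$. Thus $B_n=\{\sup_{i\ge n}f_i>\epsilon\}$ is vanishing after removal of a null set. Use $f_n\le\epsilon+H1_{B_n}$ and let $\epsilon\to0$. ∎

If $X$ is finite then $\eta=0$. The same is true for any stationary sequence of states, by the ergodic theorem. We next give a condition on the model that applies to all strategies at once.

Let $A$ be finite and put $Mf(x)=\max_a\int f(y)\,p(x,a,dy)$. Call a measurable set $K$ a *Doeblin set* if there are $m\ge1$, $\delta\in(0,1)$ and a probability measure $\varphi$ such that
$$\varphi(B)\le\delta\quad\Longrightarrow\quad M^m1_B\le1-\delta\ \text{ on }K .$$
For $K=X$, this is the controlled form of Doeblin's classical condition. It allows singular transitions, periodicity and several recurrent classes.

**Proposition 1** – If $A$ is finite and $K$ is a Doeblin set, then $\eta\le d(X\setminus K)$ under every strategy.

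**Proof** – Let $(B_n)$ attain $\eta$ and put $f_n=M^m1_{B_n}$. Since $A$ is finite, dominated convergence gives $f_n\downarrow0$ pointwise. Hence $C_n=\{f_n>\epsilon\}$ is vanishing. For large $n$ we have $\varphi(B_n)\le\delta$, and so
$$f_n\le\epsilon+(1-\delta)1_{C_n}+\delta1_{X\setminus K}.$$
Also $P(x_{t+m}\in B_n\mid\mathcal F_t)\le f_n(x_t)$. The martingale law along each residue class modulo $m$ gives $d(B_n)\le\mathrm{Av}(f_n(x_t))$. Letting $n\to\infty$ yields $\eta\le\epsilon+(1-\delta)\eta+\delta\,d(X\setminus K)$. Now let $\epsilon\to0$. ∎

For example, let $x_{t+1}=F(x_t,a_t)+w_t$ in $\mathbf R^d$, where $F$ is merely measurable and $|F(x,a)|\le\lambda|x|+C$ with $\lambda<1$. Suppose the noise is i.i.d. and integrable, with a nonzero absolutely continuous component. Its law then dominates a nonzero measure with bounded density and bounded support. So every ball is a Doeblin set, with $m=1$ and $\varphi$ uniform on a larger ball. Since $\mathrm{Av}(|x_t|)\le(C+E|w_0|)/(1-\lambda)$, letting the ball grow gives $\eta=0$ under every strategy.

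## 3 Watkins' Q-Learning on a Refining Table

Throughout this section $A$ is finite. Watkins' update replaces the table entry for $(x_t,a_t)$ by
$$(1-\beta_t)Q_t(x_t,a_t)+\beta_t\big(k_t+\gamma V_t(x_{t+1})\big),\qquad V_t(x)=\min_aQ_t(x,a). \tag{2}$$

**Theorem (Watkins [15, 13])** – Let $X$ be finite, and let each step size lie in $[0,1]$ and be chosen before $(k_t,x_{t+1})$ is observed. Suppose that, almost surely, the step sizes used for each entry have infinite sum, and their squares have sum bounded by a constant. Then $Q_t\to Q^*$ almost surely.

**Proof** – See [13].

On a continuum an entry must represent a whole cell, and the sequence of cells is not Markov. The sampling frequencies need not converge either. We handle both problems by giving the auxiliary runs geometric lengths.

Divide time into *frames*. One begins at time 0, and at each later time a new one begins with probability $1-\gamma$, independently of the past. A frame beginning at time $t$ is *auxiliary* with probability $\rho_t=(t+1)^{-1/2}$, and is otherwise a *control frame*. Actions in auxiliary frames are independent and uniform. Let $I_t$ indicate that time $t$ lies in an auxiliary frame.

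At time $t$ the table has an entry for each action and each cell of $\mathcal P_{m(t)}$, where $m(t)=\lfloor\frac18\log_2(t+1)\rfloor$. When a cell splits, its parts inherit its entries. Start with $Q_0=0$ and apply (2) only when $I_t=1$, with
$$\beta_t=\Big(1+\sum_{s<t}I_s\Big)^{-2/3}.$$
Then $0\le Q_t\le H$ and $\|Q_{t+1}-Q_t\|_\infty\le H\beta_t$. Define the error $e_t(x)=\max_a|Q_t(x,a)-Q^*(x,a)|$.

Let $\bar P=D^{-1}\sum_ap(\cdot,a,\cdot)$ be the auxiliary transition law and let $G=(1-\gamma)\sum_{h\ge0}\gamma^h\bar P^h$. For a probability measure $\varphi$, call the process *$\varphi$-irreducible* if $\varphi(B)>0$ implies $G(x,B)>0$ for all $x$. This holds if some stationary policy can reach every such $B$ from every state, because its $h$-step law is at most $D^h\bar P^h$. It therefore generalizes the hypothesis of [3].

**Theorem 1** – Let the actions in control frames be chosen by any nonanticipating rule. Put $\alpha=\log(1/\gamma)/\log(D/\gamma)$. Then, for every process, with probability 1,
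$$\mathrm{Av}(e_t(x_t))\le(H/\gamma+8H^2)\,\eta^\alpha .$$
If the process is $\varphi$-irreducible, then also $\mathrm{Av}\big(\int e_t\,d\varphi\big)=0$ on the event $\eta=0$.

**Proof** – There are four steps. We identify the distribution of the samples, bound the errors above $\gamma L$ by the errors above $L$, iterate this bound, and finally pass from the trajectory to $\varphi$. The shrinking thresholds follow the pattern of [13], and the telescoping in Step 2 is the device used for on-line gradient descent in [18].

*Step 1. Where the Samples Fall* – Put $R_T=\sum_{t<T}\rho_t\sim2\sqrt T$ and $\langle Z_t\rangle=\limsup R_T^{-1}\sum_{t<T}Z_t$. For bounded $Z_t\ge0$,
$$\tfrac12\mathrm{Av}(Z_t)\le\langle\rho_tZ_t\rangle\le\mathrm{Av}(Z_t). \tag{3}$$
The first inequality uses $\rho_t\ge T^{-1/2}$ for $t<T$. The second follows by summation by parts.

Write $\approx$ between sums over $t<T$ that differ by $o(R_T)$. For $t\ge1$,
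$$\kappa_t:=E[I_t\mid\mathcal F_t]=\gamma I_{t-1}+(1-\gamma)\rho_t ,$$
so $EI_t=O(\rho_t)$. Since $\sum\rho_t/R_{t+1}^2<\infty$, the martingale law gives
$$\sum I_tZ_t\approx\sum E[I_tZ_t\mid\mathcal F_t] \tag{4}$$
for uniformly bounded, $\mathcal F_{t+1}$-measurable $Z_t$. Taking $Z_t=1$ shows that $\sum I_t\approx R_T$. Thus $\beta_T$ is of order $T^{-1/3}$.

Let $f_t:X\to[0,H]$ be $\mathcal F_t$-measurable random functions with $\|f_{t+1}-f_t\|_\infty\to0$, and put $g_t=Gf_t$. Using (4), a shift of index, and (4) again,
$$\begin{aligned}\sum I_tg_t(x_t)&\approx\gamma\sum I_tg_t(x_{t+1})+(1-\gamma)\sum\rho_tg_t(x_t)\\&\approx\gamma\sum I_t\bar Pg_t(x_t)+(1-\gamma)\sum\rho_tg_t(x_t).\end{aligned}$$
Since $g_t-\gamma\bar Pg_t=(1-\gamma)f_t$, we obtain
$$\sum I_tf_t(x_t)\approx\sum\rho_t\,Gf_t(x_t). \tag{5}$$

For $L\ge0$ define
$$U(L)=\big\langle I_t\,(|Q_t-Q^*|(x_t,a_t)-L)_+\big\rangle .$$
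An auxiliary step selects the action with the largest error with probability at least $1/D$. Hence (4) gives
$$\big\langle\kappa_t\,(e_t(x_t)-L)_+\big\rangle\le D\,U(L). \tag{6}$$

*Step 2. Contracting the Threshold* – We claim that
$$U(\gamma L)\le2H\eta+D\,U(L). \tag{7}$$
Fix $\delta>0$ and a tabular $q:X\times A\to[0,H]$. Put $f(x)=\max_a|q(x,a)-Q^*(x,a)|$. Let $\Phi$ be the even function with $\Phi(0)=0$ and
$$\Phi'(z)=\min\{1,(z-\gamma L)_+/\delta\}\qquad(z\ge0).$$
Its derivative is $1/\delta$-Lipschitz, and $0\le\Phi\le H$ on $[-H,H]$.

Consider an update late enough that $q$ is constant on the current cells. It changes $z_t=(Q_t-q)(x_t,a_t)$ to $z_t'=z_t+\beta_tb_t$, where $|b_t|\le H$ and
$$b_t=-z_t+\xi_t+(Q^*-q)(x_t,a_t)+\gamma(V_t-V^*)(x_{t+1}).$$
We have the three estimates
$$\begin{aligned}\Phi(z_t')&\le\Phi(z_t)+\beta_t\Phi'(z_t)b_t+\beta_t^2H^2/(2\delta),\\ |V_t-V^*|(x_{t+1})&\le L+(e_{t+1}(x_{t+1})-L)_++H\beta_t,\\ |\Phi'(z_t)|\,(|z_t|-\gamma L)&\ge(|z_t|-\gamma L)_+-\delta .\end{aligned}$$
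Combine them with $|Q_t-Q^*|(x_t,a_t)\le|z_t|+f(x_t)$ to get
$$\begin{aligned}(|Q_t-Q^*|(x_t,a_t)-\gamma L)_+\le{}&\frac{\Phi(z_t)-\Phi(z_t')}{\beta_t}+\Phi'(z_t)\xi_t+2f(x_t)\\&+\gamma(e_{t+1}(x_{t+1})-L)_++\delta+O(\beta_t).\end{aligned}$$

Sum this over the updates before time $T$. To bound the first term, group the updates by partition level, cell and action. Within a group, $z'$ for one update equals $z$ for the next. Since $1/\beta_t$ is nondecreasing, summation by parts bounds each group's contribution by $H/\beta_T$. There are at most $2DT^{1/8}$ groups, so the total is at most $O(T^{11/24})=o(R_T)$.

The noise term sums to $o(R_T)$ by (4). So does the last term, since $\beta_t\to0$. Applying (6) with $\kappa_{t+1}\ge\gamma I_t$, and then (5) and (3), gives
$$U(\gamma L)\le2\,\mathrm{Av}(Gf(x_t))+D\,U(L)+\delta .$$
Choose tables $q_n$ whose errors $f_n$ have integral at most $2^{-n}$ under the probability measure $\psi G$. Lemma 2 applies to the functions $Gf_n$. Letting $n\to\infty$ and $\delta\to0$ along sequences proves (7).

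*Step 3. The Error Along the Trajectory* – Since $U(H)=0$, iterating (7) gives
$$U(\gamma^hH)\le2H\eta\,\frac{D^h-1}{D-1}. \tag{8}$$
By (3), (6) and $\kappa_t\ge\rho_t/H$, we have $\mathrm{Av}(e_t(x_t))\le L+2HD\,U(L)$. Hence, simultaneously for all integers $h\ge0$,
$$\mathrm{Av}(e_t(x_t))\le\gamma^hH+8H^2\eta D^h .$$
If $\eta=0$, let $h\to\infty$. Otherwise take $h=\lfloor\log(1/\eta)/\log(D/\gamma)\rfloor$, for which $\gamma^h\le\eta^\alpha/\gamma$ and $\eta D^h\le\eta^\alpha$. This proves the first claim.

*Step 4. The Error on the Whole Space* – Work on the event $\eta=0$. By (8), $U(0)\le\gamma^hH$ for all $h$, so $U(0)=0$. Then (4) and (6) give $\langle I_te_t(x_t)\rangle=0$. By (5) with $f_t=e_t$, and (3), we get $\mathrm{Av}(Ge_t(x_t))=0$.

Fix $\epsilon\in(0,H)$. Let $\omega(x)$ be the infimum of $Gf(x)$ over tabular $f$ with rational values in $[0,H]$ and $\int f\,d\varphi>\epsilon$. This family is countable, so $\omega$ is measurable. It is positive everywhere because $\varphi$ is absolutely continuous with respect to $G(x,\cdot)$. Approximation in $L^1(\varphi+G(x,\cdot))$ extends the bound $Gf(x)\ge\omega(x)$ to every measurable $f:X\to[0,H]$ with $\int f\,d\varphi>\epsilon$. Therefore
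$$1\Big\{\int e_t\,d\varphi>\epsilon\Big\}\le1\{\omega(x_t)<1/n\}+n\,Ge_t(x_t).$$
The sets $\{\omega<1/n\}$ are vanishing. Averaging and letting $n\to\infty$ shows that the left side has average zero. Since $\epsilon$ is arbitrary, the proof is complete. ∎

If the control frames simply minimize $Q_t(x_t,\cdot)$, their gaps satisfy $\Delta_t\le2e_t(x_t)$. The auxiliary frames occupy only $O(\sqrt T)$ steps. By Lemma 1, this plain Q-learning controller already has zero loss on the event $\eta=0$.

## 4 Universal On-line Control

We now add a rule for choosing what to do in each control frame. It makes the loss bound linear in $\eta$ and independent of the number of actions, which may be infinite.

**Theorem 2** – There is a strategy, depending only on $\gamma$, $A$ and the partitions, that has the following properties with probability 1 in every Markov decision process and from every initial distribution.

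1. If $A$ is finite, its Q-table satisfies the conclusions of Theorem 1.
2. Its loss satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(v_t-V^*(x_t))\le\frac{\eta}{1-\gamma}.$$
In particular, on the event $\eta=0$ it is asymptotically optimal on average for $X$, and for each set $B$ with $\liminf N_T(B)/T>0$.
3. Suppose $X$ and $A$ are finite and some stationary policy has all states in one recurrent class. Then $Q_t\to Q^*$ and the control is asymptotically optimal on average for every state, including those of zero occupancy under the optimal policy.

Property 3 by itself can also be obtained from the exploration rules of [12]. We include it so that the same strategy meets both conclusions of the theorem in [3].

**Proof** – We treat each control frame as one round of a bandit problem whose arms are policies. Steps 1–3 define and analyze that problem, Step 4 proves property 2, and Step 5 proves property 3.

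The selection rule is a form of Exp3 [1]. Restarting it on growing lists of policies follows [5, 2]. The classical relation between geometric lengths and discounting is used for resampling policies in [17].

*Step 1. The Mixed Strategy* – For finite $A$, use the frames and table of Section 3. Property 1 then follows from Theorem 1. For infinite $A$, make every frame a control frame and omit the table.

List the tabular policies as $\pi_1,\pi_2,\dots$. Number the control frames $j=1,2,\dots$ and group them into consecutive epochs $r=1,2,\dots$, where epoch $r$ has $n=2^r$ frames. Each frame of epoch $r$ follows one of the *advisers* $0,\dots,r$.

- Adviser $i\ge1$ uses $\pi_i$.
- For finite $A$, adviser 0 takes a uniformly random action with probability $1/r$ at each step. We call such a step *perturbed*. Otherwise it takes the first minimizer of $Q_t(x_t,\cdot)$. For infinite $A$, adviser 0 uses $\pi_1$.

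Let $i_j$ be the adviser of frame $j$. Its score $L_j$ is the undiscounted sum of the costs in the frame, plus a surcharge $r^{-1/2}$ if $i_j\ne0$. Draw $i_j$ from the distribution
$$\mu_j(i)=(1-n^{-1/4})\,w_j(i)+\frac{n^{-1/4}}{r+1},$$
where the probability vector $w_j$ is given by
$$w_j(i)\propto\exp\Big(-n^{-1/2}\sum_{s}\hat\ell_s(i)\Big),\qquad\hat\ell_s(i)=\frac{L_s1\{i_s=i\}}{\mu_s(i)} .$$
The sum runs over the earlier frames of the current epoch.

*Step 2. The Cost of a Frame* – Let frame $j$ begin at time $\tau$ in state $y_j$, and let $\mathcal G_j$ be the history just before $i_j$ is drawn. Given $\mathcal G_j$ and the choice $i_j=i$, let $\ell_j(i)$ be the expected score and $\Gamma_j(i)$ the expected sum of the gaps in the frame.

Let $\chi_h$ indicate that the frame contains time $\tau+h$. With the same conditioning,
$$E[\chi_{h+1}V^*(x_{\tau+h+1})]=\gamma E[\chi_hV^*(x_{\tau+h+1})].$$
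Multiply (1) at time $\tau+h$ by $\chi_h$, take expectations and sum over $h$. The $V^*$ terms telescope, leaving
$$\ell_j(i)=V^*(y_j)+\Gamma_j(i)+r^{-1/2}1\{i\ne0\}. \tag{9}$$
For $i\ge1$, the expected cost of the frame is $V^{\pi_i}(y_j)$. Thus $\Gamma_j(i)=W_i(y_j)$, where $W_i=V^{\pi_i}-V^*$ takes values in $[0,H]$.

*Step 3. Competing with the Advisers* – We claim that almost surely, for all large $r$, all $i\le r$ and every initial segment of epoch $r$,
$$\sum_j(\ell_j(i_j)-\ell_j(i))\le n^{4/5}. \tag{10}$$
Split the summand as
$$[\ell_j(i_j)-\mu_j\cdot\ell_j]+[(\mu_j-w_j)\cdot\ell_j]+[w_j\cdot(\ell_j-\hat\ell_j)]+[w_j\cdot\hat\ell_j-\hat\ell_j(i)]+[\hat\ell_j(i)-\ell_j(i)].$$
Scores are nonnegative and at most the frame length plus one. Consequently $E[\hat\ell_j(i)\mid\mathcal G_j]=\ell_j(i)$ and $E[\hat\ell_j(i)^2\mid\mathcal G_j]=O(rn^{1/4})$, with a constant depending only on $\gamma$.

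The first, third and fifth brackets are martingale differences with second moments $O(rn^{1/4})$. By Doob's inequality, their largest partial sums have expectation $O(r^{1/2}n^{5/8})$. The second bracket sums to at most $(H+1)n^{3/4}$.

For the fourth bracket, apply $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, to successive ratios of the normalizing constants of $w_j$. This gives the usual exponential-weights bound
$$\sum_j(w_j\cdot\hat\ell_j-\hat\ell_j(i))\le\sqrt n\log(r+1)+\frac1{2\sqrt n}\sum_j\sum_{i'}w_j(i')\hat\ell_j(i')^2 .$$
The right side, extended to the whole epoch, has expectation $O(rn^{3/4})$.

Markov's inequality and a union bound over $i$ show that (10) fails in epoch $r$ with probability $O(r^22^{-r/20})$. The Borel–Cantelli lemma proves the claim.

*Step 4. The Loss* – Let $J\le T$ be the number of control frames begun before time $T$. Auxiliary frames occupy $O(\sqrt T)$ steps, and the total gap of a frame has bounded second moment. The martingale law therefore gives
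$$\sum_{t<T}\Delta_t\le\sum_{j\le J}\Gamma_j(i_j)+o(T).$$
Fix $i\ge1$. Sum (10) over the epochs and use (9). Since the surcharge tends to zero,
$$\sum_{j\le J}\Gamma_j(i_j)\le\sum_{j\le J}W_i(y_j)+o(T).$$
As $W_i\ge0$, the last sum can only increase if we include the starting states of auxiliary frames. Given $\mathcal F_t$, a frame begins at time $t\ge1$ with probability $1-\gamma$. One more use of the martingale law yields
$$\sum_{t<T}\Delta_t\le(1-\gamma)\sum_{t<T}W_i(x_t)+o(T).$$
By Lemma 1,
$$\Lambda\le\inf_{i\ge1}\mathrm{Av}(W_i(x_t)). \tag{11}$$

It remains to find good tabular policies. Given $\epsilon>0$, let $\pi(x)$ be the first action with $Q^*(x,a)\le V^*(x)+\epsilon$. Then $V^\pi\le V^*+H\epsilon$. Let $P_\pi$ be its transition law. Choose $\pi_i$ so that $B=\{\pi_i\ne\pi\}$ has measure at most $\epsilon$ under $(1-\gamma)\sum_h\gamma^h\psi P_\pi^h$. Coupling the two policies until they first disagree gives
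$$V^{\pi_i}(x)-V^\pi(x)\le H\sum_{h\ge0}\gamma^hP_\pi^h(x,B).$$
Hence $\int W_i\,d\psi\le2H^2\epsilon$. Let $\epsilon$ run through a summable sequence. Lemma 2 and (11) give $\Lambda\le H\eta$, and Lemma 1 gives the rest of property 2.

*Step 5. Every State of a Finite Process* – Assume the hypothesis of property 3, so that $\bar P$ is irreducible. After a deterministic time the cells are single states. Fix a state $x$. The function $G1_{\{x\}}$ has a positive minimum. By (5) and (4), each entry $(x,a)$ receives at least $c\sqrt T$ updates before time $T$, for some $c>0$ and all large $T$.

Each of these updates has step size at least $\beta_T$, which is of order $T^{-1/3}$. So the step sizes for each entry have infinite sum. Their squares sum to at most $\sum_{s\ge1}s^{-4/3}$. Watkins' theorem gives $Q_t\to Q^*$, and eventually every minimizer of the table is an optimal action.

The table does not change during a control frame. So eventually $\Gamma_j(0)\le H^2/r$, and (9) gives $\ell_j(i)-\ell_j(0)\ge\frac12r^{-1/2}$ for all $i\ne0$. By (10), a late epoch has at most $2r^{1/2}2^{4r/5}$ frames that do not use adviser 0.

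Call a time *exceptional* if it does not lie in a control frame using adviser 0. By the Borel–Cantelli lemma, frames begun before $T$ have length $O(\log T)$. The number of exceptional times before $T$ is therefore $O(T^{5/6})$.

We next show that $x$ is visited far more often than this. Let $S=|X|$. From any state, the auxiliary process reaches $x$ within $S-1$ steps with probability at least some $c'>0$. If time $t-1$ is not exceptional, then with conditional probability $(\gamma/r)^S$ its frame continues for $S$ more steps, all perturbed. So, given $\mathcal F_t$, a visit to $x$ during $[t,t+S)$ has probability at least $c'(\gamma/r)^S$, where $r=O(\log t)$.

Apply this at the multiples of $S$. By Lévy's extension of the Borel–Cantelli lemma [16], the number of adapted events that occur is asymptotic to the sum of their conditional probabilities whenever that sum diverges. Thus, for some $c''>0$ and all large $T$,
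$$N_T(\{x\})\ge c''\,T/(\log T)^S .$$

Now fix $h\ge0$. For large $t$, the gap $\Delta_{t+h}$ is zero unless time $t+h$ is exceptional or perturbed. The exceptional times number $o(N_T(\{x\}))$. The probability of a perturbation at time $t+h$, given $\mathcal F_{t+h}$, tends to zero. The martingale law with $u_t=1+N_{t+1}(\{x\})$ then shows that
$$\sum_{t<T}1\{x_t=x\}\Delta_{t+h}=o(N_T(\{x\})).$$
Lemma 1 and dominated convergence in $h$ prove property 3. ∎

## 5 Limits of On-line Learning

When actions do not affect transitions, $\eta$ does not depend on the strategy, and we can ask for the best possible guarantee. The following theorem shows that Theorem 2 gives it. It is a quantitative form, for Markov states, of the necessity of Condition 1 proved in [2].

**Theorem 3** – Let $A$ be infinite. Fix an initial distribution and a transition law that does not depend on the action. For every strategy, even one designed for this law, there is a deterministic cost $k(x,a)\in\{0,1\}$ such that $\Lambda\ge\eta/(1-\gamma)$ with probability 1.

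**Proof** – Let $(B_n)$ attain $\eta$, with $B_0=X$. We choose indices $0=n_1<n_2<\cdots$ and actions $b_1,b_2,\dots$. On $B_{n_j}\setminus B_{n_{j+1}}$, action $b_j$ will cost 0 and all other actions will cost 1.

Suppose $n_j$ has been chosen and the cost is defined outside $B_{n_j}$. Provisionally let every action cost 1 on $B_{n_j}$. Since $d(B_{n_j})\ge\eta$, there is a deterministic $T_j$ such that
$$F_j=\{N_T(B_{n_j})/T\ge\eta-1/j\text{ for some }T\in[j,T_j]\}$$
has probability at least $1-2^{-j}$. This probability does not depend on the cost.

Let $E_j$ be the event that, before time $T_j$, action $b_j$ is not used and $B_{n_{j+1}}$ is not visited. Since $A$ is infinite and $(B_n)$ is vanishing, we can choose $b_j$ and $n_{j+1}$ so that $P(E_j)\ge1-2^{-j}$ under the provisional cost. The final and provisional costs agree along the first $T_j$ steps of any run in $E_j$. So $P(E_j)$ is the same under both.

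Almost surely $E_j$ and $F_j$ occur for all large $j$. On $E_j$, each visit to $B_{n_j}$ before $T_j$ costs 1. Hence $\mathrm{Av}(k_t)\ge\eta$. Every state has a free action, so $V^*=0$ and $\Delta_t=k_t$. Lemma 1 finishes the proof. ∎

A sequence of states has *sublinear visits* if, for every countable measurable partition, its first $T$ terms almost surely meet $o(T)$ cells. This is Hanneke's Condition 2. For contextual bandits with finitely many actions, one learning rule succeeds whenever it holds [2]. For controlled processes this is false, even if the condition holds under all strategies.

**Theorem 4** – Let $X=[0,1]$ and $A=\{0,1\}$. For every strategy there is a process that has sublinear visits under all strategies, and in which the given strategy has $\Lambda>0$ with positive probability.

**Proof** – We build the process in stages. At each stage the strategy abandons an action that appears to lead to noise but in fact leads to a saving.

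*Step 1. The Stages* – By a Borel isomorphism, we may take the states to be $u_n$, $z_n$ and $(n,y)$, for $n\ge1$ and $y\in[0,1]$. Start at $u_1$. The transitions of stage $n$ are as follows.

- From $u_n$, move to $u_{n+1}$ with probability $p_n$. Otherwise action 0 stays at $u_n$, and action 1 moves to $(n,y)$ with $y$ uniform.
- From $(n,y)$, move to $z_n$.
- From $z_n$, move to $u_n$ with probability $1/n$, and otherwise stay.

Both actions cost $1/4$ at $u_n$ and $z_n$. In a *noisy* stage, the cost at $(n,y)$ is an independent fair bit. In a *coded* stage it is $|a-f_n(y)|$, for a function $f_n:[0,1]\to\{0,1\}$.

*Step 2. Choosing the Codes* – Suppose the stages before $n$ have been coded, with $p_i>0$ for $i<n$. Let $\mathcal M_n$ be the process whose remaining stages are noisy, with $p_i=0$ for $i\ge n$. It has sublinear visits under all strategies, since its states come from finitely many points and finitely many i.i.d. sequences. If the given strategy has positive loss with positive probability in $\mathcal M_n$, we are done. So suppose its loss there is zero almost surely.

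The process $\mathcal M_n$ reaches stage $n$ and remains there. Action 1 at $u_n$ has gap $\gamma/4$, so it is used $o(T)$ times by Lemma 1. The resulting excursions have i.i.d. lengths with finite mean, so they occupy $o(T)$ steps. Hence, for some $T_n\ge n$, the following event $E_n$ has probability at least $1-2^{-n}$: stage $n$ has not been left by time $T_n$, and at least half of the first $T_n$ steps use action 0 at $u_n$.

Now let $p_n>0$, and code stage $n$ by a function $f_n$ that takes independent fair values on $K$ equal intervals. The first $T_n$ steps can be coupled with those of $\mathcal M_n$ unless the stage is left or two of its draws of $y$ fall in the same interval. This has probability at most $T_np_n+T_n^2/K$. Choose $p_n$ and $K$ to make this at most $2^{-n}$. Some realization of $f_n$ then gives $P(E_n)\ge1-2^{1-n}$. Fix it. Later stages do not affect this probability.

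*Step 3. The Limit Process* – If the construction never stops, consider the process in which every stage is coded. Under any strategy the stage index tends to infinity. The conditional probabilities of changing stage and of leaving a state $z_n$ therefore tend to zero. By the martingale law, each happens $o(T)$ times. Successive visits to states $(n,y)$ are separated by a departure from some $z_n$. So only $o(T)$ distinct states are visited, and the process has sublinear visits.

Put $s=H/4-V^*$, so that $0\le s\le H/4$. At every state $(n,y)$ it equals $s_n:=1/4+\gamma s(z_n)\ge1/4$. The optimality equation gives
$$s(u_n)\le\gamma\max\{s(u_n),s_n\}+p_nH .$$
If $s(u_n)\ge s_n$, this implies $1/4\le p_nH^2$, which fails for large $n$. So eventually $s(u_n)<s_n$, and action 0 at $u_n$ has gap
$$\gamma(1-p_n)(s_n-s(u_n))\ge\gamma(1-\gamma)/4-o(1).$$
Under the given strategy, $E_n$ occurs for all large $n$ almost surely. Lemma 1 gives $\Lambda\ge\gamma/8$. ∎

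## 6 Discussion

Simultaneous learning and optimal operation do not require finitely many states or a continuous model. With finitely many actions, any generating sequence of partitions serves to organize the states, provided it is refined slowly and no mass escapes. Proposition 1 verifies the latter from the model alone, and the controller need not know the sets, measures or constants involved. Irreducibility is used only to learn the Q-values away from the controller's usual path.

The results are asymptotic. We give no rates for general measurable models, and on finite processes the methods of [6, 11] have much better finite-time guarantees. The bounds also say nothing when $\eta=1$, as for a deterministic nonrepeating orbit from a fixed initial state. Continuity assumptions remain useful there.

Theorem 3 identifies the best guarantee for each action-independent law with infinitely many actions. We have not characterized the learnable controlled laws, nor shown that linear dependence on $\eta$ is necessary at values strictly between 0 and 1. Theorem 4 shows that sublinear visits are not enough for a single strategy to succeed. It remains open which conditions between sublinear visits and zero escaping mass suffice when there are finitely many actions.
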